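# Minimal path storage in the particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter with $N$ particles and time horizon $T$ usually keeps its paths in the ancestry tree, whose expected size is $T+O(N\log N)$ in strongly mixing models. This article asks how few states suffice if every particle must still carry a path with exactly the same law. For the bootstrap filter with multinomial resampling and a computable transition density, it gives an online algorithm that stores $T+N+O(1)$ states on average when that density is bounded above and below. For uniformly mixing signals with measurement densities bounded above and below, it gives upper and lower bounds in terms of the information that one hidden state carries about the next. These yield a sharp threshold for random walks on finite groups with order $\log N$ coordinates, a fixed number of which are observed, and $T\ge N$. If $\log N$ exceeds the mutual information between consecutive states by a constant factor, the optimal storage is $T+N+N^{\theta+o(1)}$ for an explicit $\theta<1$. If it falls short by a constant factor, the optimum is $T+\Theta(N\log N)$ and the ancestry tree attains it.

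## 1 Introduction

Let $(X_t)$ be a hidden Markov chain on a space $\mathcal X$, with an arbitrary initial law and a transition density $f(x'\mid x)$ relative to a probability measure $\mu$. Fix observations $y_{1:T}$, write $G_t(x)=g(y_t\mid x)>0$ for the measurement density, and put $G_0=1$.

The bootstrap filter (Gordon et al 1993) starts from independent draws $x_0^{1:N}$. At step $t$, independently for each $j$, it draws an ancestor $a_t^j$ from the normalised weights $w_{t-1}^i\propto G_{t-1}(x_{t-1}^i)$ and then a state $x_t^j\sim f(\cdot\mid x_{t-1}^{a_t^j})$. We call $(t,j)$ a node and $(T,j)$ a leaf.

Following the ancestors from the leaves gives $N$ paths, which form the ancestry tree. Jacob et al (2015) designed a data structure for this tree and gave the bound $T+CN\log N$ for its expected size. The order $N\log N$ is reached already for constant weights. Large-$N$ limits of the tree are studied by Koskela et al (2024).

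In particle Markov chain Monte Carlo (Andrieu et al 2010), the paths are kept so that one of them can be drawn at the end. The law of each path then matters, but the dependence between paths does not. Is the ancestry tree the cheapest way of providing those laws?

To make this precise, let $\mathcal G$ be the $\sigma$-field generated by all the states $x_{0:T}^{1:N}$. The joint density of the filter factorises, so that given $\mathcal G$ the $a_t^j$ are independent, with laws

$$
B_t(j,i)=\frac{w_{t-1}^i f(x_t^j\mid x_{t-1}^i)}{\sum_{k}w_{t-1}^k f(x_t^j\mid x_{t-1}^k)} .\tag{1}
$$

This is a known fact (Del Moral et al 2016; Dau and Chopin 2023), and $B_t$ is the backward simulation kernel of Godsill et al (2004).

**Definition 1.** A *path system* is an array of random indices $\lambda_t^j$, with $\lambda_T^j=j$, such that for each $j$ the *line* $(\lambda_T^j,\dots,\lambda_0^j)$ is, given $\mathcal G$, a Markov chain with transitions $B_T,\dots,B_1$. Its size $n_T$ is the number of distinct nodes $(t,\lambda_t^j)$. We write $n_T^\star$ for the infimum of $\mathbb E[n_T]$ over all path systems.

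The ancestry tree is a path system. In any path system, drawing a leaf from $w_T$ gives a path whose joint law with the particles, and hence with the likelihood estimate, is the usual one. Every path system has $n_T\ge T+N$.

We show that the excess of $n_T^\star$ over $T+N$ is bounded when $f$ is bounded above and below. For uniformly mixing signals and bounded weights, we bound it on both sides through the tail of $f(X_t\mid X_{t-1})$. In a family of high-dimensional models this gives a threshold at the mutual information $I(X_{t-1};X_t)$.

Redrawing ancestors from (1) underlies the smoothers of Douc et al (2011), Olsson and Westerborn (2017) and Dau and Chopin (2023). They draw independently across particles, to counter path degeneracy, whereas we couple the draws to hasten it. Sharing the proposals of a rejection sampler is a known coupling (Murdoch and Green 1998; Kleinberg and Tardos 2002), related to mutual information by Harsha et al (2010).

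The closest use of coalescence for hidden Markov models is by Whiteley and Lee (2016). They extend the method of Propp and Wilson (1996) to finite-state models and characterise when independent couplings coalesce. Memory can also be traded for recomputation from stored random seeds (Chopin et al 2015); here states are never recomputed. To our knowledge, $n_T^\star$ has not been studied.

Section 2 gives the algorithm, Section 3 states and proves the bounds, and Section 4 derives the threshold.

## 2 Algorithms

### 2.1 Proposed scheme

The filter is run unchanged. After step $t$ we compute new ancestors $b_t^{1:N}$, which are used for storage only. The parameters are a level $K>0$ and an integer $r\ge1$. Put $f_\flat=f\,\mathbf 1\{f\le K\}$.

> **Algorithm 1** (ancestors to be stored at step $t$)
>
> 1. Open $r$ independent streams. Stream $c$ is an i.i.d. sequence $(J_{c,l},U_{c,l})_{l\ge1}$, generated as needed, with $J_{c,l}\sim w_{t-1}$ and, independently, $U_{c,l}$ uniform on $(0,1)$.
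> 2. For each $j$:
>    - If $f(x_t^j\mid x_{t-1}^{a_t^j})>K$, call the node *tied* and set $b_t^j=a_t^j$.
>    - Otherwise choose a stream $c$ uniformly at random, and set $b_t^j=J_{c,l}$ for the least $l$ such that $KU_{c,l}\le f_\flat(x_t^j\mid x_{t-1}^{J_{c,l}})$.

All particles read the same streams, so they tend to choose the same few parents.

**Proposition 1.** *For all $K$ and $r$, the lines defined by $\lambda_{t-1}^j=b_t^{\lambda_t^j}$ form a path system.*

*Proof.* Given $\mathcal G$, different steps use independent variables. It is therefore enough to show that $b_t^j$ has law $B_t(j,\cdot)$. If $f(x_t^j\mid x_{t-1}^i)>K$, then $b_t^j=i$ exactly when $a_t^j=i$. The rejection sampler is called with the probability that $B_t(j,\cdot)$ gives to the remaining indices, and it returns a draw from $B_t(j,\cdot)$ conditioned on them. ∎

### 2.2 Remarks

The new lines form a tree. The insertion and pruning routines of Jacob et al (2015) can thus be used with $b_t$ in place of $a_t$. The scheme needs one pass and does not need to know $T$.

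If $K\ge\sup f$, the original ancestors are never consulted. The scheme then performs backward simulation online for any array of weighted particles. This includes other resampling schemes and the conditional filter of particle Gibbs, and Theorem 1 below remains valid for them.

There are two costs. First, $f$ must be evaluated. This takes at most $N/\rho$ evaluations per step on average in Theorem 1, and, with high probability once $t>m$, at most $C^mNK\log N$ in Theorem 2. Second, the lines are strongly dependent, so averaging over the leaves gains little. Several conditionally independent draws are obtained by running several copies of Algorithm 1 on one filter.

## 3 Size of the stored tree

### 3.1 Results

The first result needs no bound on the measurement density.

**Theorem 1.** *Suppose that $\rho K\le f\le K$ for some $\rho\in(0,1]$. Then Algorithm 1 with $r=1$ satisfies, for all $N$ and $T$,*
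$$\mathbb E[n_T]\le T+N+(1-\rho)/\rho^2 .$$

The other results allow $f$ to vanish or to be very large. The first assumption is that of Jacob et al (2015), after rescaling.

**Assumption 1.** There is $\epsilon>0$ such that $\epsilon\le G_t\le1$ for all $t$.

**Assumption 2.** We have $\int f(x'\mid x)\mu(dx)=1$ for all $x'$. For some $m\ge1$, the $m$-step transition density takes values in $[1/2,2]$.

Thus $\epsilon/N\le w_t^i\le1/(\epsilon N)$, and the bounds $[1/2,2]$ hold for every number of steps beyond $m$. For $K\ge1$, consider

$$\int (f-f_\flat)(x'\mid x)\,\mu(dx')\qquad\text{and}\qquad\int (f-f_\flat)(x'\mid x)\,\mu(dx).$$

Let $\delta^-(K)$ be the infimum of the first integral over $x$. Let $\delta^+(K)$ be the larger of the suprema of the two integrals. These quantities bound the probability that the information density $\log f(X_t\mid X_{t-1})$ exceeds $\log K$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\gamma\in(0,1]$. There is $C=C(\epsilon,\gamma)$ with the following property. Suppose that $N\ge3$, $K\ge1$, $T\ge Cm$,*
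$$\delta^+(K)\le N^{-\gamma}\qquad\text{and}\qquad C^mK\log N\le N .$$
*Then Algorithm 1, with a suitable $r\le C^m\log N$, satisfies*
$$\mathbb E[n_T]\le T+N+CN\delta^+(K)+C^mK(\log N)^4 .$$

The next two results bound every path system, including those built with knowledge of the whole run.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There is $C=C(\epsilon)$ such that, for $T>m$ and every $K\ge1$ with $\delta^-(K)>0$,*
$$n_T^\star\ge T+N-1+C^{-m}\Big(\frac{\delta^-(K)}{\delta^+(K)}\Big)^2\min\{K,\,N\delta^+(K)\}.$$

Define $h_t(x)=\mathbb E\big[\prod_{v=t}^{T-1}G_v(X_v)\mid X_t=x\big]$, the expectation being taken under the signal law. Let $\beta$ be such that $h_t(x)\le\beta h_t(x')$ for all $t,x,x'$. The assumptions allow $\beta=4\epsilon^{-m}$, but smaller values are often available.

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $\gamma\in(0,1]$. Suppose that*
$$\delta^-(N^{1+\gamma})\ge1-N^{-\gamma},\qquad (2/\epsilon)^m\le N^{\gamma/4},\qquad T\ge N^\gamma .$$
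*Then, for $N$ larger than a constant depending on $(\epsilon,\beta,\gamma)$,*
$$n_T^\star\ge T+\frac{\epsilon\gamma}{100\beta^2}\,N\log N .$$

These results have a reading in terms of channel coding. Generation $t-1$ is a random codebook with $N$ words, and $f$ is a channel. Suppose that $f(X_t\mid X_{t-1})$ is typically close to $K$. If $K\ll N$, each child has many plausible parents, and about $K$ parents can serve all the children. If $K\gg N$, the parent can be decoded from the states, up to its close relatives, and every path system has to follow the genealogy. The proof of Theorem 4 adapts the threshold decoding argument of Shannon (1957).

In the proofs, $P\varphi(x)=\int f(x'\mid x)\varphi(x')\mu(dx')$ and $\eta_t(\varphi)=N^{-1}\sum_j\varphi(x_t^j)$. The $\sigma$-field $\mathcal F_t$ is generated by the states, the ancestors $a$ and the streams up to step $t$. The number of nodes of a path system at time $T-\ell$ is written $n_T(\ell)$.

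### 3.2 Transition densities bounded above and below

We prove Theorem 1 by a Doeblin coupling argument. Let $\tau_t$ be the least $l$ with $U_{1,l}\le\rho$ at step $t$. The $\tau_t$ are independent and geometric with parameter $\rho$.

Every particle accepts at or before entry $\tau_t$, so $b_t$ takes at most $\tau_t$ values. In particular, all lines merge when $\tau_t=1$. For $1\le\ell\le T$ this gives

$$n_T(\ell)-1\le(\tau_{T-\ell+1}-1)\prod_{t>T-\ell+1}\mathbf 1\{\tau_t>1\}.$$

The right-hand side has mean $(1-\rho)^\ell/\rho$. Summing over $\ell$ and adding the $N$ leaves proves the theorem. ∎

### 3.3 Upper bound for mixing signals

We now prove Theorem 2. Given the streams, the new lines are coalescing Markov chains. We show that they mix quickly and keep returning to a small set of nodes. The following birthday estimate then applies.

**Lemma 1.** *Let $\kappa\in(0,1]$ and $c=\kappa^2/4$.*

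*(a) Let $Z_1,\dots,Z_q$ be independent, with $q\le M$. Suppose that their laws all dominate $\kappa\nu$, where $\nu$ is a probability on at most $M$ points. Then the expected number of distinct values is at most $q-cq(q-1)/M$.*

*(b) Suppose that $M\ge q_0\ge q_1\ge\dots\ge1$ and $\mathbb E[q_{i+1}\mid q_i]\le q_i-cq_i(q_i-1)/M$. Then $\mathbb E[q_i-1]\le Me^{-ci/M}$ and $\sum_i\mathbb E[q_i-1]\le C(\kappa)M\log(2M)$.*

*Proof.* (a) Mark each $Z_i$ with probability $\kappa$, in such a way that a marked variable has law $\nu$. The probability that $Z_i$ is marked and repeats an earlier marked value is

$$\kappa\sum_z\nu(z)\{1-(1-\kappa\nu(z))^{i-1}\}\ge\sum_z\frac{\kappa^2(i-1)\nu(z)^2}{1+\kappa(i-1)\nu(z)}\ge\frac{\kappa^2(i-1)}{2M}.$$

The last step uses convexity in $\nu(z)$. Summing over $i$ gives (a).

(b) By Jensen's inequality, $e_i=\mathbb E[q_i-1]$ satisfies $e_{i+1}\le e_i-ce_i(e_i+1)/M$. Hence $e_i\le Me^{-ci/M}$. Also $1/e_{i+1}\ge1/e_i+c/M$, so $e_i\le M/\{c(i+1)\}$. Use the second bound for $i\le(M/c)\log M$ and the first for larger $i$. ∎

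Write $\delta=\delta^+(K)$ and set

$$k=\lceil32/\gamma\rceil,\qquad u=m+k,\qquad\Gamma=2/\epsilon,\qquad\zeta=\epsilon\,\Gamma^{-2u}/128,$$

$$r=\lceil20\zeta^{-2}\log N\rceil,\qquad L=\lceil20\zeta^{-1}K\log N\rceil,\qquad M=krL,\qquad u'=u\big(1+\lceil\zeta^{-1}\log 2N\rceil\big).$$

We have $\zeta^{-1}\le C_1^m$ for some $C_1=C_1(\epsilon,\gamma)$. If $C$ is large enough, the hypotheses of the theorem therefore imply that $N$ is as large as needed below, and that

$$\delta/\epsilon\le N^{-\gamma/2}\le\tfrac12,\qquad 20K\log N\le\zeta N,\qquad r,u'\le N,\qquad M\le N\log N,\qquad T\ge u .$$

Call $(t-1,i)$ a *hub* if $i$ occurs among the first $L$ entries of some stream of step $t$. Any $k$ generations contain at most $M$ hubs.

Let $R_t^{\ell}$ count the nodes at time $t$ that are tied and whose $\ell-1$ nearest ancestors are also tied, with $R_t^0=N$. Then $\mathbb E[R_t^\ell\mid\mathcal F_{t-1}]\le(\delta/\epsilon)R_{t-1}^{\ell-1}$, and so

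$$\mathbb E[R_t^\ell\mid\mathcal F_{t-\ell}]\le N(\delta/\epsilon)^\ell .\tag{2}$$

Given $\mathcal F_T$, the $b_t^j$ are independent. Denote their laws by $\hat B_t(j,\cdot)$. For a tied node this is a point mass. Otherwise it is the empirical distribution of the $r$ indices that the node would obtain from the $r$ streams.

A *window* is a set of steps $s+1,\dots,s+u$. It is *regular* if $R_{s+u}^k=0$ and if, in its last $k$ steps, every untied node would obtain a hub from every stream. We write $\operatorname{osc}$ for the maximum of a function minus its minimum.

**Lemma 2.** *Let $\chi$ be an $\mathcal F_s$-measurable function on $\{1,\dots,N\}$. Given $\mathcal F_s$, with probability at least $1-N^{-14}$, the window $s+1,\dots,s+u$ is regular and*
$$\operatorname{osc}(\hat B_{s+u}\cdots\hat B_{s+1}\chi)\le(1-\zeta)\operatorname{osc}(\chi).$$

The proof is in Appendix A.

**One block.** A *block* consists of $u'$ consecutive steps, divided into windows. Call it *good* if two conditions hold:

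- its oldest window is regular;
- every column of the product of the matrices $\hat B_t$ over its other windows has oscillation at most $1/(2N)$.

Apply Lemma 2 window after window, starting from each of the $N$ indicator functions. At most $N^2$ applications are needed, so a block is good with probability at least $1-N^{-12}$ given its past.

Condition on $\mathcal F_T$ and let $q\le M$ lines enter a good block, going backwards. Run them first as independent chains. The column minima of the product above sum to at least $1/2$. On reaching the oldest window, the laws of the chains therefore dominate half of one common law.

Within the next $k$ steps each chain meets an untied node and moves from it to a hub. Let $Z_i$ be the hub so reached from the first untied node of chain $i$. Lemma 1(a) applies to the $Z_i$ with $\kappa=1/2$.

The coalescing lines are obtained by deleting a chain when it meets a surviving chain of lower index. Survivors have distinct $Z_i$. The expected number of lines leaving the block is thus at most $q-q(q-1)/(16M)$.

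**The whole tree.** Going back from $T$, lay down one window and then $i_0=\lceil192M\log N\rceil$ blocks, or as many blocks as fit. They span at most $S=u+i_0u'\le N^3$ steps. Let $E\in\mathcal F_T$ be the event that this window is regular and these blocks are good. Then $\mathbb P(E^c)\le N^{-10}$.

On $E$, for $1\le\ell\le k$, a line either meets a hub in its first $\ell$ steps or starts with $\ell$ tied nodes. Hence $n_T(\ell)\le M+R_T^\ell$. Since $R_T^k=0$, we also have $n_T(\ell)\le M$ for all $\ell\ge k$.

By (2) and Lemma 1(b), the expectation on $E$ of $\sum_{1\le\ell\le\min(S,T)}(n_T(\ell)-1)$ is at most

$$2N\delta/\epsilon+C_2\,u'M\log N,\tag{3}$$

where $C_2$ is absolute. The first window and a possible incomplete block contribute at most $2u'M$, which is included in the second term. The event $E^c$ adds at most $NS\cdot N^{-10}\le1$.

It remains to treat lags beyond $S$. By Lemma 1(b) and the choice of $i_0$, a stretch of $S$ steps fails to merge all $N$ of its lines with probability at most $2N^{-10}$, whatever happened before it. The lines from time $T$ are therefore still unmerged after $vS$ steps with probability at most $(2N^{-10})^v$. These lags add at most $\sum_{v\ge1}NS(2N^{-10})^v\le1$.

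Finally, $C_2u'M\log N+2\le C^mK(\log N)^4$ when $C$ is large enough. Together with (3), this proves Theorem 2. ∎

### 3.4 Lower bounds

In this section, ancestry always refers to the original indices $a$. Two nodes at time $t\ge m$ are *strangers* if their ancestors at time $t-m$ differ. Put

$$\psi(x,z)=\int\mathbf 1\{f(x'\mid x)>K\}\,f(x'\mid z)\,\mu(dx')\le1 .$$

**Lemma 3.** *For $t\ge m$, the expected number of ordered pairs at time $t$ that are not strangers, equal pairs included, is at most $(m+1)\epsilon^{-2m}N$. Moreover,*
$$\mathbb E\sum_{i,i'\text{ strangers}}\psi(x_t^i,x_t^{i'})\le4\epsilon^{-2m}N^2\,\delta^+(K)/K .$$

*Proof.* Let $Q_v$ count the ordered pairs at time $v$ with the same ancestor at time $t-m$. Then $Q_{t-m}=N$ and $\mathbb E[Q_v\mid\mathcal F_{v-1}]\le N+\epsilon^{-2}Q_{v-1}$. This gives the first claim.

For $\varphi\ge0$, let $\Sigma_v(\varphi)$ be the sum of $\varphi(x_v^i,x_v^{i'})$ over the other pairs. Then

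$$\mathbb E[\Sigma_v(\varphi)\mid\mathcal F_{v-1}]\le\epsilon^{-2}\,\Sigma_{v-1}((P\otimes P)\varphi).$$

Iterating and using Assumption 2, we get $\mathbb E\,\Sigma_t(\psi)\le4\epsilon^{-2m}N^2(\mu\otimes\mu)(\psi)$. By invariance of $\mu$,

$$(\mu\otimes\mu)(\psi)=\int\mu\{x':f(x'\mid x)>K\}\,\mu(dx)\le\delta^+(K)/K .\qquad∎$$

**Proof of Theorem 3.** Write $\delta^\pm=\delta^\pm(K)$. Let $\sigma(i)$ be the number of leaves $j$ with $f(x_T^j\mid x_{T-1}^i)>K$. In any path system,

$$n_T(1)\ge\sum_j\frac{\mathbf 1\{f(x_T^j\mid x_{T-1}^{\lambda_{T-1}^j})>K\}}{\sigma(\lambda_{T-1}^j)},$$

because the terms with a given value of $\lambda_{T-1}^j$ sum to at most one.

Given $\mathcal G$, the index $\lambda_{T-1}^j$ has the law of $a_T^j$. Let $A$ be the event that $f(x_T^1\mid x_{T-1}^{a_T^1})>K$. By exchangeability and the Cauchy–Schwarz inequality,

$$\mathbb E[n_T(1)]\ge N\,\mathbb E\Big[\frac{\mathbf 1_A}{\sigma(a_T^1)}\Big]\ge\frac{N\,\mathbb P(A)^2}{\mathbb E[\mathbf 1_A\,\sigma(a_T^1)]}.$$

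Given $\mathcal F_{T-1}$ and $a_T^1$, the event $A$ has probability in $[\delta^-,\delta^+]$ and is independent of the other leaves. Lemma 3 then gives, for some $C_3=C_3(\epsilon)$,

$$\mathbb E[\mathbf 1_A\sigma(a_T^1)]\le\delta^+\Big(1+N\,\mathbb E\sum_{i,i'}w_{T-1}^iw_{T-1}^{i'}\psi(x_{T-1}^i,x_{T-1}^{i'})\Big)\le C_3^m\,\delta^+\Big(1+\frac{N\delta^+}{K}\Big).$$

The theorem follows from $n_T\ge N+n_T(1)+T-1$. ∎

**Proof of Theorem 4.** Put $K=N^{1+\gamma}$ and $\ell_0=\lfloor N^{\gamma/4}\rfloor$. The hypotheses give $m\le\log_2N$, so for large $N$ we have $m\le\ell_0$ and $2\ell_0<T$.

*Step 1: family sizes.* Let $D_t(j)$ be the number of leaves descended from $(t,j)$, and let $W_t=\prod_{v=t}^{T-1}\eta_v(G_v)$. For a set $A$ of nodes at time $v$, write $Y(A)=\sum_{i\in A}h_v(x_v^i)$ and let $A^+$ be the set of their children.

Since $h_v=G_vPh_{v+1}$, we have $\mathbb E[Y(A^+)\mid\mathcal F_v]=Y(A)/\eta_v(G_v)$. For disjoint $A$ and $A'$, the conditional mean of $Y(A^+)Y(A'^+)$ is $1-1/N$ times the product of the two means. Iterating gives the standard moment formulae (see Del Moral 2004): for $j\ne j'$,

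$$\mathbb E[W_tD_t(j)\mid\mathcal F_t]=h_t(x_t^j),\qquad\mathbb E[W_t^2D_t(j)D_t(j')\mid\mathcal F_t]\le h_t(x_t^j)h_t(x_t^{j'}).$$

Let $E\in\mathcal G$ be the event that

$$\eta_v(h_v)\ge\Big(1-\frac1{4\ell_0}\Big)\frac{\eta_{v-1}(h_{v-1})}{\eta_{v-1}(G_{v-1})}\qquad\text{for }T-2\ell_0<v\le T .$$

The ratio on the right is the conditional mean of $\eta_v(h_v)$. Chebyshev's inequality therefore gives $\mathbb P(E^c)\le32\beta^2\ell_0^3/N$, which tends to zero.

On $E$ we have $W_t\ge\eta_t(h_t)/2$ for $t\ge T-2\ell_0$. For these $t$,

$$\mathbb E[\mathbf 1_ED_t(j)\mid\mathcal F_t]\le2\beta,\qquad\mathbb E[\mathbf 1_ED_t(j)D_t(j')\mid\mathcal F_t]\le4\beta^2.\tag{4}$$

Let $V_\ell=\sum_iD_{T-\ell}(i)^2$, the number of ordered pairs of leaves with a common ancestor at time $T-\ell$. Classify the pairs of distinct leaves by the sibling nodes at which their ancestries join. Each generation has at most $N/\epsilon$ ordered pairs of distinct siblings on average. Thus (4) gives

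$$\mathbb E[\mathbf 1_EV_\ell]\le5\beta^2\ell N/\epsilon,\qquad1\le\ell\le2\ell_0.\tag{5}$$

*Step 2: few lines leave their family.* Take any path system. Replacing it by a copy with the same law given $\mathcal G$, we may assume that it is independent of the ancestors $a$ given $\mathcal G$.

Say that line $j$ *switches* at step $t$ if $\lambda_{t-1}^j$ and the ancestor $a_t^{\lambda_t^j}$ are strangers. Define the $\mathcal F_t$-measurable variables

$$s_t(v)=\sum_{i'}B_t(v,i')\,\mathbf 1\{i'\text{ and }a_t^v\text{ are strangers}\}.$$

We have $\sum_j\mathbb P(\lambda_t^j=v\mid\mathcal G)=\mathbb E[D_t(v)\mid\mathcal G]$. By (1), $D_t(v)$ and $s_t(v)$ are independent given $\mathcal G$. For $t>T-\ell_0$, the expected number of lines switching at step $t$ on the event $E$ is therefore

$$\mathbb E\Big[\mathbf 1_E\sum_vD_t(v)s_t(v)\Big]\le2\beta\sum_v\mathbb E[s_t(v)].$$

The event $f(x_t^v\mid x_{t-1}^{a_t^v})\le K$ has probability at most $N^{-\gamma}$. Outside this event, if $a_t^v=i$ and $x_t^v=x'$, we use

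$$B_t(v,i')\le\frac{w_{t-1}^{i'}f(x'\mid x_{t-1}^{i'})}{w_{t-1}^if(x'\mid x_{t-1}^i)}.$$

The denominator cancels the conditional density of $(a_t^v,x_t^v)$. By Lemma 3,

$$\mathbb E[s_t(v)]\le N^{-\gamma}+\frac1{\epsilon N}\,\mathbb E\sum_{i,i'\text{ strangers}}\psi(x_{t-1}^i,x_{t-1}^{i'})\le5\epsilon^{-2m-1}N^{-\gamma}\le\frac{5}{\epsilon}N^{-\gamma/2}.$$

Let $N_*$ be the number of lines that do not switch in the last $\ell_0$ steps. Summing over these steps gives $\mathbb E[\mathbf 1_EN_*]\ge N/2$ for large $N$.

*Step 3: counting nodes.* Let $\ell\le\ell_0$, and suppose that line $j$ does not switch in the last $\ell_0$ steps. For each $t>T-\ell$, its nodes at times $t$ and $t-1$ have the same ancestor at time $t-1-m$. Hence leaf $j$ and the node $(T-\ell,\lambda_{T-\ell}^j)$ have the same ancestor at time $T-\ell-m$.

It follows that $n_T(\ell)$ is at least the number of distinct ancestors of these $N_*$ leaves at time $T-\ell-m$. By the Cauchy–Schwarz inequality this number is at least $N_*^2/V_{\ell+m}$. A second application, with (5), gives

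$$\mathbb E[n_T(\ell)]\ge\frac{(\mathbb E[\mathbf 1_EN_*])^2}{\mathbb E[\mathbf 1_EV_{\ell+m}]}\ge\frac{\epsilon N}{20\beta^2(\ell+m)}.$$

Now $\sum_{\ell=1}^{\ell_0}(\ell+m)^{-1}\ge(\gamma/4-o(1))\log N$, and every other generation contains at least one node. This proves the theorem. ∎

## 4 An example with a sharp threshold

Let $\mathsf A$ be a finite abelian group and $p$ a positive, non-uniform probability on it. The hidden state lies in $\mathsf A^d$, and its coordinates perform independent random walks with increments of law $p$. Independent bit flips are the simplest case. Suppose that Assumption 1 holds and that $G_t$ depends only on the first $d_0$ coordinates.

Let $\imath=\log(|\mathsf A|\,p(\xi))$ with $\xi\sim p$, and define

$$I=\mathbb E[\imath]>0,\qquad\Lambda(z)=\sup_{s\ge0}\{sz-\log\mathbb E[e^{s\imath}]\}.$$

At stationarity, $dI$ is the mutual information between consecutive states.

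**Corollary 1.** *Fix $\mathsf A$, $p$, $\epsilon$, $d_0$ and $\alpha>0$, and let $d=\lceil\alpha\log N\rceil$. As $N\to\infty$, the following hold uniformly in $T\ge N$ and in the observations.*

*(a) If $\alpha I<1$, then*
$$n_T^\star=T+N+N^{\theta+o(1)},\qquad\theta=\inf_{z>I}\max\{\alpha z,\;1-\alpha\Lambda(z)\}\in(0,1),$$
*and Algorithm 1 attains the exponent $\theta$.*

*(b) If $\alpha I>1$, then $n_T^\star=T+\Theta(N\log N)$, and the ancestry tree attains this order.*

*Proof.* Take $\mu$ uniform. The $m$-step density of one coordinate converges geometrically to one. Assumption 2 therefore holds with $m=O(\log d)$, and $C^m=N^{o(1)}$ for every constant $C$.

Let $\rho_0=(\min p/\max p)^{d_0}$. Since $h_t$ depends only on the observed coordinates, we can take $\beta=1/(\epsilon\rho_0)$. By translation invariance,

$$\delta^-(K)=\delta^+(K)=\mathbb P(\imath_1+\dots+\imath_d>\log K),$$

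where the $\imath_c$ are independent copies of $\imath$.

(a) We have $\Lambda(z)>0$ for $z>I$, so $\alpha I\le\theta<1$. For $I<z<1/\alpha$, take $K=e^{dz}$. Chernoff's bound gives $\delta^+(K)\le N^{-\alpha\Lambda(z)}$, and Theorem 2 bounds the excess by $N^{\max\{\alpha z,1-\alpha\Lambda(z)\}+o(1)}$. Optimising over $z$ gives the upper bound.

For the lower bound, take $0<z<\theta/\alpha$. Since $\Lambda$ is infinite beyond $\max\imath$, we have $\theta\le\alpha\max\imath$, and so $z<\max\imath$. Moreover $1-\alpha\Lambda(z)\ge\theta$. For $z>I$ this follows from the definition of $\theta$, and for $z\le I$ from $\Lambda(z)=0$.

Cramér's theorem (Dembo and Zeitouni 1998, Section 2.2) gives $\delta^\pm(e^{dz})=N^{-\alpha\Lambda(z)+o(1)}$. Theorem 3 then gives an excess of at least $N^{\alpha z-o(1)}$. Let $z$ increase to $\theta/\alpha$.

(b) Choose $z\in(1/\alpha,I)$. By Chernoff's bound, $\mathbb P(\imath_1+\dots+\imath_d\le dz)\le e^{-cd}$ for some $c>0$. Theorem 4 applies with $\gamma=\min\{1,c\alpha,\alpha z-1\}$ and gives the lower bound.

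For the upper bound, note that the observed coordinates form a bootstrap filter of their own. Given all its states, (1) shows that the $a_t^j$ are independent and take each value with probability at least $\epsilon\rho_0/N$. Lemma 1, with $M=N$ and $\kappa=\epsilon\rho_0$, bounds the expected size of the ancestry tree by $T+O(N\log N)$. ∎

The genealogy in this example does not depend on $d$, because the unobserved coordinates do not affect the weights. Those coordinates change only how well the genealogy can be read from the states, and this alone moves the optimal storage from one regime to the other.

## 5 Conclusion

When the transition density can be evaluated and is bounded above and below, the $N\log N$ term in path storage can be replaced by $N+O(1)$ without changing the law of any path. In the random walk models of Section 4, a reduction to $N+o(N)$ is possible when $\log N$ exceeds the mutual information between consecutive states by a constant factor. When it falls short by a constant factor, the ancestry tree is optimal up to a constant.

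The critical case $\alpha I=1$ is not settled here, and we do not claim that the logarithmic factors in Theorem 2 are sharp. Our assumptions also exclude linear Gaussian models, although Proposition 1 applies to them.

## Appendix A: Proof of Lemma 2

We may assume that $\chi$ is not constant. After an $\mathcal F_s$-measurable affine change, possibly with negative slope, $\chi$ has range $[0,1]$ and average at least $1/2$. Put $\chi_s=\chi$ and $\chi_t=\hat B_t\chi_{t-1}$. These functions take values in $[0,1]$, so it suffices to show that $\chi_{s+u}\ge\zeta$ everywhere and that the window is regular. All probabilities below are conditional on $\mathcal F_s$.

**Noise from the streams.** Define

$$\bar\chi_t(x')=\frac{\sum_iw_{t-1}^i\chi_{t-1}(i)f_\flat(x'\mid x_{t-1}^i)}{\sum_iw_{t-1}^if_\flat(x'\mid x_{t-1}^i)} .$$

Let $\tilde\chi_t(j)$ equal $\chi_{t-1}(a_t^j)$ if $(t,j)$ is tied, and $\bar\chi_t(x_t^j)$ otherwise.

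For a tied node, $\chi_t(j)=\tilde\chi_t(j)$. For an untied node, given everything generated before the streams of step $t$, the value $\chi_t(j)$ is an average of $r$ independent variables in $[0,1]$ with mean $\tilde\chi_t(j)$. By Hoeffding's inequality, outside an event of probability $2NuN^{-40}$,

$$|\chi_t(j)-\tilde\chi_t(j)|\le\zeta\qquad\text{for all nodes in the window.}\tag{6}$$

**Noise from the particles.** Let $\bar Y$ be the average of $N$ i.i.d. variables in $[0,K]$ with mean $y$. Then

$$\mathbb E\,e^{N\bar Y/K}\le e^{2Ny/K},\qquad\mathbb E\,e^{-N\bar Y/K}\le e^{-Ny/(2K)}.$$

Since $20K\log N\le\zeta N$, each of the inequalities $\bar Y\le2y+\zeta$ and $\bar Y\ge y/2-\zeta$ fails with probability at most $N^{-20}$.

Given $\mathcal F_{v-1}$, the pairs $(x_v^j,\tilde\chi_v(j))$ are i.i.d. Adding the tied and untied contributions, we find for $\varphi:\mathcal X\to[0,K]$ that

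$$\mathbb E[\tilde\chi_v(j)\varphi(x_v^j)\mid\mathcal F_{v-1}]=\sum_iw_{v-1}^i\chi_{v-1}(i)\,P\varphi(x_{v-1}^i).$$

Write $\nu_v(\varphi)=N^{-1}\sum_j\chi_v(j)\varphi(x_v^j)$. For each fixed $\varphi$, outside an event of probability $2N^{-20}$,

$$\eta_v(\varphi)\le\Gamma\eta_{v-1}(P\varphi)+\zeta,\qquad\frac1N\sum_j\tilde\chi_v(j)\varphi(x_v^j)\ge\Gamma^{-1}\nu_{v-1}(P\varphi)-\zeta.\tag{7}$$

**A fixed destination.** Fix $x'\in\mathcal X$ and a time $t$ with $s+m\le t<s+u$. Put $\varphi_t=f_\flat(x'\mid\cdot)$, and $\varphi_v=P^{t-v}\varphi_t$ for $s\le v\le t$. All these functions take values in $[0,K]$. Since $1-\delta\le\mu(\varphi_t)\le1$ and $t-s\ge m$, Assumption 2 gives $1/4\le\varphi_s\le2$.

Call $x'$ *bad for $t$* if (7) fails for $\varphi_v$ at some $v\in\{s+1,\dots,t\}$. This event belongs to $\mathcal F_t$ and has probability at most $2uN^{-20}$.

Suppose that $x'$ is not bad and that (6) holds up to time $t$. Iterating the first inequality of (7) gives $\eta_v(\varphi_v)\le3\Gamma^u$ for all $v\le t$. The second inequality and (6) then give

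$$\nu_v(\varphi_v)\ge\Gamma^{-1}\nu_{v-1}(\varphi_{v-1})-4\zeta\Gamma^u .$$

Since $\nu_s(\varphi_s)\ge1/8$ and $\Gamma\ge2$, we obtain

$$\nu_t(\varphi_t)\ge\Gamma^{-u}/8-8\zeta\Gamma^u\ge\Gamma^{-u}/16 .$$

Consequently,

$$\bar\chi_{t+1}(x')\ge\frac{\epsilon\,\nu_t(\varphi_t)}{\eta_t(\varphi_t)}\ge2\zeta,\qquad\sum_iw_t^if_\flat(x'\mid x_t^i)\ge\epsilon\,\nu_t(\varphi_t)\ge\zeta.\tag{8}$$

**The actual destinations.** Given $\mathcal F_t$, the law of $x_{t+1}^j$ restricted to the event that this node is untied has density at most $K$ with respect to $\mu$. By Fubini's theorem, the probability that some untied node in the last $k$ steps has a state that is bad for the preceding time is at most $kNK\cdot2uN^{-20}\le2N^{-16}$.

Outside this event, (6) and (8) give $\chi_{t+1}(j)\ge\zeta$ for all those untied nodes.

By (8), such a node also accepts each entry of a stream with probability at least $\zeta/K$. It rejects the first $L$ entries of a given stream with probability at most $N^{-20}$. A union bound over nodes and streams costs at most $kNrN^{-20}\le N^{-17}$.

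Finally, (2) gives $\mathbb P(R_{s+u}^k>0)\le N^{1-\gamma k/2}\le N^{-15}$. If $R_{s+u}^k=0$, every node at time $s+u$ is untied or is joined by tied nodes to an untied node in the last $k$ steps. It has the same value of $\chi$ as that node, so $\chi_{s+u}\ge\zeta$.

The exceptional probabilities sum to less than $N^{-14}$. Outside these events the window is regular and $\operatorname{osc}(\chi_{s+u})\le1-\zeta$. ∎
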